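\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Initialization-Free Aggregative Optimization\\
over Totally Asynchronous Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cooperative optimization problems in which $N$ agents are coupled through an $l$-dimensional aggregate, both in their objectives and in a resource constraint. Huang and Hu showed that such problems can be solved exactly from any initial state, for closed convex objectives, provided that the agents work in lock step on a fixed undirected network. We remove this proviso. By dividing the duality gap among the agents, we obtain an algorithm without step sizes, counters or time stamps. It converges exactly from any initial state even if links are one-way and unknown, and messages are delayed without bound, lost, reordered, replayed forever or perturbed by summable errors. It only requires that the links which keep delivering new messages form a strongly connected graph, and this condition is necessary. We give last-iterate rates per communication epoch that do not depend on the delays and are linear for polyhedral problems. Messages of length $O(Nl)$ suffice to reach the solution set, and we prove that this order is optimal in a natural class of time-invariant algorithms.
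\end{abstract}

\section{Introduction}

In aggregative optimization, the cost of each agent depends on its own decision and on a sum of contributions from the others, and the agents jointly minimize the total cost. For smooth and strongly convex problems, tracking methods converge linearly \cite{li,du}. Their estimates are correct only while a conservation law holds, so a wrong initial value or one lost message can bias the limit. Huang and Hu \cite[Thm.~2]{huang} avoided such an invariant by combining primal decomposition with Douglas--Rachford splitting. Their algorithm converges from every initial state and allows nonsmooth, extended-valued objectives and coupling constraints. It does, however, need a fixed undirected graph on which every exchange succeeds in every iteration. The recent complexity results for coupled constraints in \cite{yarmoshik} also use a fixed synchronous network.

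Less reliable networks have been studied extensively. Time-varying digraphs are handled in \cite{nedic,falsone,kim} by synchronous iterations with column or doubly stochastic weights. Link failures are random in \cite{camisa,bastianello}, and delays are bounded in \cite{tian,combettes}. The unbounded delays in \cite{hannah} require statistical assumptions or delay-dependent step sizes. Under \emph{total asynchrony} \cite{bertsekas}, where neither delays nor gaps between updates are bounded, the method of \cite{hendrickson} needs diagonal dominance and agreement on the multipliers, and the methods of \cite{wu} converge to approximate minimizers. The closest work in terms of network assumptions is cutting-plane consensus \cite{burger}, which is exact on digraphs that are only jointly connected. It again rests on an invariant, namely that every stored cut is valid. One can also emulate lock step by numbering the messages and making the agents wait for one another \cite{awerbuch}. As is usual for asynchronous methods, we seek an algorithm that does neither.

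In this paper, we keep the problem class of \cite{huang} and its freedom from initialization, and we reduce its communication assumption to a necessary condition. Our contributions are the following:
a) we decompose the duality gap along with the resources, which turns the problem into that of finding a common point of $N$ private convex sets (Theorem~\ref{thm:dec});
b) we give a continuous, time-invariant update that finds such a point from any initial state, in a model even more permissive than total asynchrony, since old messages need never disappear (Theorem~\ref{thm:main});
c) we prove rates that hold uniformly over the delays (Theorem~\ref{thm:rate});
d) we show that the longer messages we use are unavoidable for time-invariant algorithms (Theorem~\ref{thm:low}), and that on a known undirected graph the memory requirement of \cite{huang} can be kept under any order of updates (Proposition~\ref{prop:sparse}).
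We know of no earlier method for this problem class that is exact, totally asynchronous and initialization-free without numbering its messages.

Several ingredients are known. Writing optimality as a Fenchel--Young inequality is classical \cite{rockafellar}. Alternating averages and projections is the basis of \cite{nop,fullmer}, but plain averaging can fail in our model even without constraints \cite{moreau,blondel}. We replace it by a modification of optimal quadratic averaging \cite{drusvyatskiy}, and as in \cite{burger} we measure progress by a monotone scalar. The lower bound uses a crossing argument from the theory of message spaces \cite{mount}.

\textit{Basic Notations:}
We write $\norm{\cdot}$ for the Euclidean norm and $[u;v]$ for a vertical stack. For a closed convex set $S$, the symbols $\iota_S$, $N_S$ and $P_S$ stand for its indicator function, normal cone and projection. The convex conjugate of $f$ is $f^*$, and $(r)_+=\max\{r,0\}$.

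\section{Problem Formulation and Preliminaries}

\subsection{Cooperative Optimization over an Unreliable Network}

Each agent $i\in\cN=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\cX_i\subseteq\R^{n_i}$. Given $A_i\in\R^{l\times n_i}$, let $s_i(x_{-i})=\sum_{j\ne i}A_jx_j$. The common task is
\begin{equation}\label{eq:prob}
\min_{x_i\in\cX_i,\,i\in\cN}\ \sum_{i}J_i(x_i,s_i(x_{-i}))
\quad\text{s.t.}\quad \sum_iA_ix_i\le c .
\end{equation}
Agent $i$ knows only $J_i$, $\cX_i$, $A_i$, $c$, $N$ and its own index.

\begin{assumption}[Convexity]\label{as:cvx}
Each $J_i:\R^{n_i}\times\R^l\to\R\cup\{+\infty\}$ is closed, convex and proper, and each $\cX_i$ is closed and convex.
\end{assumption}

\begin{assumption}[KKT Point]\label{as:kkt}
There are $x_i^*\in\cX_i$, $\lambda\in\R^l$ and $(g_i,g_i')\in\partial J_i(x_i^*,s_i(x^*_{-i}))$ such that, for all $i$,
\begin{equation}\label{eq:kkt}
\begin{split}
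&0\in g_i+A_i^T\big(\lambda+\textstyle\sum_{j\ne i}g_j'\big)+N_{\cX_i}(x_i^*),\\
&0\le\lambda\perp c-\textstyle\sum_jA_jx_j^*\ge0 .
\end{split}
\end{equation}
\end{assumption}

In \cite{huang}, Slater's condition and solvability are assumed in order to obtain \eqref{eq:kkt}. The point $x^*$ is a minimizer, and we denote the optimal value by $J^*$.

Each agent will hold a state $(z_i,h_i)$, consisting of a vector and a real number called its \emph{height}. Its messages are copies of this state. For the analysis only, we number the events $k=0,1,\dots$ and write $(z_i^{(k)},h_i^{(k)})$ for the state at time $k$, that is, just before event $k$. At event $k$, one agent $i_k$ processes one message. The \emph{original} of this message is either
\begin{itemize}
\item the state of an agent $j_k$ at some time $\tau_k\le k$, or
\item a member of an arbitrary finite set $\cF$ of forged states.
\end{itemize}
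The message differs from its original by at most $\nu_k$ in the vector and at most $\nu_k^2$ in the height. Simultaneous updates are covered by listing them in any order.

A link $(j,i)$ is \emph{persistent} if the times $\tau_k$ of the events with $(j_k,i_k)=(j,i)$ are unbounded. Let $\cG$ be the digraph of persistent links. The agents do not know $\cG$.

\begin{assumption}[Communicability]\label{as:comm}
The digraph $\cG$ is strongly connected, and $\sum_k\nu_k<\infty$.
\end{assumption}

An adversary may choose the schedule. In contrast to \cite{bertsekas}, we do not assume $\tau_k\to\infty$, so any old or forged message may be delivered infinitely often.

\subsection{Averaging of Quadratics}

We associate with a state $(z,h)$ the function $y\mapsto\norm{z-y}^2+h$. Given two states $(z,h)$ and $(z',h')$, put $\Delta=\norm{z-z'}$ and define their \emph{merge} $(z^\circ,h^\circ)$ by
\begin{equation}\label{eq:merge}
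\begin{split}
z^\circ&=z+\theta(z'-z),\quad
\theta=P_{[0,1]}\Big(\frac12+\frac{h'-h}{\Delta^2}\Big),\\
h^\circ&=\max\Big\{h,\ h',\ \frac{h+h'}2+\frac{\Delta^2}4\Big\}.
\end{split}
\end{equation}
If $\Delta=0$, we take $\theta=1$ when $h'>h$ and $\theta=0$ otherwise. The merge is a continuous function of the two states.

\begin{lemma}\label{lem:merge}
The merge has the following properties.
\begin{enumerate}
\item[(i)] For every $y$, the number $\norm{z^\circ-y}^2+h^\circ$ equals
\[(1-\theta)(\norm{z-y}^2+h)+\theta(\norm{z'-y}^2+h').\]
\item[(ii)] $\Delta^2\le4(h^\circ-\min\{h,h'\})$ and $\norm{z^\circ-z}^2\le2(h^\circ-h)$.
\item[(iii)] If $h\ge b$ and $h'\le b+\nu^2$ with $\nu\ge0$, then
\[\norm{z^\circ-z}\le4\big(\sqrt{h^\circ-b}-\sqrt{h-b}\big)+2\nu .\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:merge}.
\end{proof}

The optimal average of \cite{drusvyatskiy} would have $2\Delta^2$ in the denominator of $\theta$. We use a steeper weight in order to obtain (iii). The square roots in (iii) telescope, so any number of outdated messages can move an agent only a little unless its height rises appreciably.

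\section{Distributed Algorithm Using Duality-Gap Decomposition}

\subsection{Decomposition of the Problem}

We collect the data of agent $i$ in the function
\[
f_i(x_i,\sigma_i)=J_i(x_i,\sigma_i)+\iota_{\cX_i}(x_i)+\iota_{\{s\le c\}}(A_ix_i+\sigma_i).
\]
The agents negotiate over a vector $z=[a;d;t;\xi]$. It assigns to each agent $i$ a contribution $a_i\in\R^l$, a price $d_i\in\R^l$, a share $t_i\in\R$ of the duality gap, and a tag $\xi_i$. Write
\[
\hat a_i=\sum_{j\ne i}a_j,\qquad \hat d_i=\sum_{j\ne i}d_j,\qquad \bar t=\frac1N\sum_jt_j .
\]
Let $\cC_i$ be the set of all $z$ for which there is an $x_i$, called a \emph{witness}, that satisfies
\begin{equation}\label{eq:local}
A_ix_i=a_i,\quad
f_i(x_i,\hat a_i)+f_i^*(-A_i^T\hat d_i,d_i)\le t_i-\bar t
\end{equation}
and a tag condition. We treat two tag conditions together. With \emph{scalar tags}, the condition is $\norm{x_i}_\infty\le\xi_i$. Then $x_i$ is never transmitted, and $z$ has length $2N(l+1)$. With \emph{full tags}, the condition is $x_i=\xi_i$.

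Suppose that each agent $i$ holds its own $z_i\in\cC_i$ with a witness $x_i$, and let $\sigma_i$ be the value of $\hat a_i$ computed from $z_i$. Then $x_i\in\cX_i$ and $A_ix_i+\sigma_i\le c$. We measure the quality of these decisions by
\[
\err=\max\Big\{\Big|\sum_iJ_i(x_i,\sigma_i)-J^*\Big|,\ \max_i\norm{\sigma_i-s_i(x_{-i})}\Big\},
\]
which also bounds the violation of the resource constraint.

\begin{theorem}\label{thm:dec}
Under Assumptions~\ref{as:cvx} and~\ref{as:kkt}, the sets $\cC_i$ are closed and convex, and $\cC=\bigcap_i\cC_i$ contains a point $z^*$ such that
\begin{equation}\label{eq:err}
\err\le L\max_{i,j}\norm{z_i-z_j},\quad L=N(1+2\sqrt N\norm{z^*}),
\end{equation}
for all $z_i\in\cC_i$ and all witnesses. In particular, any witnesses for a point of $\cC$ form a minimizer of \eqref{eq:prob}.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:dec}.
\end{proof}

A projection onto $\cC_i$ never increases the distance to a point of $\cC$, whatever the other agents do. A single block of a Douglas--Rachford step does not have this property in general.

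\subsection{Distributed Algorithm and Its Convergence}

Algorithm~\ref{alg} merges each incoming message into the local state and then projects. The height records the decrease in squared distance to $\cC$ that these two operations guarantee. The projection and its witness are found together by one convex program in the agent's own data.

\begin{algorithm}
\caption{Merge and Project (agent $i$)}\label{alg}
\textbf{Initialize:} $(z_i,h_i)$ arbitrary\;
From time to time, transmit $(z_i,h_i)$\;
\ForEach{received message $(z',h')$}{
Merge $(z_i,h_i)$ and $(z',h')$ into $(z^\circ,h^\circ)$ by \eqref{eq:merge}\;
$z_i\leftarrow P_{\cC_i}(z^\circ)$, and $x_i\leftarrow$ any witness for $z_i$\;
$h_i\leftarrow h^\circ+\norm{z_i-z^\circ}^2$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cvx}--\ref{as:comm} hold, and run Algorithm~\ref{alg} from arbitrary initial states. Then all states converge to a common limit $(z^\infty,h^\infty)$ with $z^\infty\in\cC$, and $\err^{(k)}\to0$. The sequence $x^{(k)}$ is bounded, and all its cluster points are minimizers of \eqref{eq:prob}. With full tags, or if the minimizer is unique, $x^{(k)}$ converges to a minimizer. These conclusions remain true if the states are overwritten arbitrarily a finite number of times.
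\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

No rate in $k$ is possible, since the adversary can isolate an agent for as long as it likes. We therefore count epochs. Times $0=k_0<k_1<\cdots$ define \emph{epochs} $[k_r,k_{r+1})$ if
\begin{itemize}
\item the links used in each epoch form a strongly connected digraph on $\cN$, and
\item $\tau_k\ge k_{r-1}$ whenever $k\ge k_r$ and $r\ge1$.
\end{itemize}
Such times exist whenever $\cG$ is strongly connected and $\tau_k\to\infty$. The epochs can be arbitrarily long, and the agents do not know them.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:cvx} and~\ref{as:kkt} hold. Consider a schedule with epochs and with no forged or perturbed messages. Let $z_i^{(0)}\in\cC_i$, which one local projection ensures, and put
\[\varrho^2=\max_i\big(\norm{z_i^{(0)}-z^*}^2+h_i^{(0)}\big)-\min_ih_i^{(0)},\]
\[D_r=\sup_{k\ge k_r}\max_i\norm{z_i^{(k)}-z^\infty}.\]
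\begin{enumerate}
\item[(i)] There is a nondecreasing function $\Psi$, independent of the schedule, with $\Psi(\delta)\to0$ as $\delta\to0$ and
\[D_r\le3\Psi\big(\varrho/\sqrt{\lfloor r/(2N)\rfloor}\big),\qquad r\ge2N .\]
\item[(ii)] If all $J_i$ and $\cX_i$ are semialgebraic, then $D_r\le Cr^{-\beta}$ for $r\ge1$. If they are polyhedral, then $D_r\le Ce^{-\beta r}$. The constants $C,\beta>0$ are independent of the schedule.
\item[(iii)] If each agent updates at most $Q$ times per epoch, then for every $\varepsilon>0$ we have $\err^{(k)}\le\varepsilon$ throughout all but at most $2N+50N^3QL^2\varrho^2/\varepsilon^2$ epochs.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

By \eqref{eq:err}, $\err^{(k)}\le2LD_r$ for $k\ge k_r$. The constants in (ii) may deteriorate exponentially with $N$. The bound in (iii) needs no regularity and is polynomial in $N$, $\norm{z^*}$ and $\varrho$, although the network is directed and time-varying.

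\subsection{Necessary Connectivity and Message Length}

With scalar tags, Algorithm~\ref{alg} sends $2N(l+1)+1$ numbers per message, whereas the algorithm of \cite{huang} sends $O(l)$. To explain this difference, we use \emph{test problems} with $A_i=I$, $\cX_i=\R^l$, $c=\mathbf 1$ and
\[
J_i(x_i,\sigma_i)=\tfrac12\norm{x_i-\vartheta_i}^2+\tfrac1{2N}\norm{x_i+\sigma_i}^2,
\]
where $\vartheta_i\in(-1,1)^l$ is private to agent $i$.

Consider algorithms in which agent $i$ has a state $\chi_i$ of any finite dimension and outputs $X_i(\chi_i)$. A use of the link $(j,i)$ carries a message $\mu_{ji}(\chi_j)\in\R^m$ and replaces $\chi_i$ by $U_{ji}(\chi_i,\mu_{ji}(\chi_j))$. Each map may depend on the private parameter of the agent that evaluates it. We call the algorithm \emph{stationary} if these maps are time-invariant, continuous in their arguments, and semialgebraic jointly in their arguments and that parameter. Algorithm~\ref{alg} is stationary on the test problems.

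\begin{theorem}\label{thm:low}
\textup{(i)} If a digraph is not strongly connected, then no algorithm of any kind solves all test problems under all schedules that have it as their digraph of persistent links.

\textup{(ii)} Suppose that the states of a stationary algorithm converge, and its outputs converge to the minimizer, for every test problem, every initial state, and every schedule without delays, errors or forgeries for which $\cG$ is strongly connected. Then $m\ge Nl/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:low}.
\end{proof}

The proof of (ii) exploits the fact that the agents do not know which links persist. On a known connected undirected graph, with oriented incidence matrix $B$, our decomposition can be implemented with short messages. Let agent $i$ store $x_i$, two vectors $\alpha_i,\pi_i\in\R^l$, and a vector $y_{ie}\in\R^{2l+1}$ for each incident edge $e$. Define
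\[
[a_i;d_i;t_i]=\tfrac1N[\alpha_i;\pi_i;0]+\textstyle\sum_eB_{ie}y_{ie}.
\]
In a \emph{node step}, agent $i$ projects its stored variables onto the set given by \eqref{eq:local}, with $\hat a_i$, $\hat d_i$, $\bar t$ replaced by $\alpha_i-a_i$, $\pi_i-d_i$, $0$. In an \emph{edge step} on $e=\{i,j\}$, both $(\alpha_i,\pi_i,y_{ie})$ and $(\alpha_j,\pi_j,y_{je})$ are replaced by their average.

\begin{proposition}\label{prop:sparse}
Let Assumptions~\ref{as:cvx} and~\ref{as:kkt} hold. From any initial values, and for any order in which every node step and every edge step occurs infinitely often, $x^{(k)}$ converges to a minimizer of \eqref{eq:prob}.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:sparse}.
\end{proof}

\section{Commodity Distribution Problem}

We show what the local step becomes for the commodity distribution model in \cite[Sec.~IV]{huang}. The discussion is analytical, and we report no simulations. In that model, the branches of a company ship a product to capacitated markets. The costs are convex quadratics and the constraints are linear. Hence, with $v=[x_i;\sigma_i]$,
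\[
f_i(v)=\tfrac12v^TS_iv+q_i^Tv+\iota_{\{G_iv\le r_i\}}(v),\qquad S_i\succeq0 .
\]
By quadratic programming duality, $f_i^*(u)$ is the minimum of $\frac12w^TS_iw+r_i^T\zeta$ over all $w$ and $\zeta\ge0$ with $S_iw+G_i^T\zeta=u-q_i$. The projection in Algorithm~\ref{alg} therefore minimizes $\norm{z-z^\circ}^2$ over $(z,x_i,w,\zeta)$, subject to the tag condition and
\begin{gather*}
v=[x_i;\hat a_i],\quad A_ix_i=a_i,\quad G_iv\le r_i,\quad\zeta\ge0,\\
S_iw+G_i^T\zeta+q_i=[-A_i^T\hat d_i;d_i],\\
\tfrac12v^TS_iv+q_i^Tv+\tfrac12w^TS_iw+r_i^T\zeta\le t_i-\bar t .
\end{gather*}
This is a convex program with a single quadratic constraint. For the $5$ branches and $29$ markets of \cite{huang}, a message with scalar tags has $301$ entries. The minimizer is unique, so by Theorem~\ref{thm:main} the shipping plans converge to it although they are never transmitted. The data are semialgebraic, so the polynomial rate of Theorem~\ref{thm:rate}(ii) also applies.

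\section{Conclusions and Future Directions}

Exact convergence from arbitrary initial states does not require synchrony, two-way links or bounded delays. Strong connectivity of the persistent links is necessary and sufficient. The costs are a local step that involves the conjugate of the local objective, and messages of length $\Theta(Nl)$, which no stationary algorithm can avoid. On reliable networks we claim no gain in speed over synchronous methods. It remains open whether a stationary algorithm with the same robustness can converge linearly on all quadratic programs. We have also kept the joint convexity of each $J_i$, on which the convexity of $\cC_i$ depends.

\appendices

\section{Proof of Lemma~\ref{lem:merge}}\label{ap:merge}

All claims are immediate if $\Delta=0$, so let $\Delta>0$. If $\theta=0$, then $h-h'\ge\Delta^2/2$ and $h^\circ=h$. If $\theta=1$, then $h'-h\ge\Delta^2/2$ and $h^\circ=h'$. Otherwise $h'-h=(\theta-\frac12)\Delta^2$ and $h^\circ=\frac{h+h'}2+\frac{\Delta^2}4=h+\frac\theta2\Delta^2$. In all three cases,
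\begin{gather}
h^\circ=(1-\theta)h+\theta h'+\theta(1-\theta)\Delta^2,\label{eq:hid}\\
h^\circ-h\ge\theta\Delta^2/2 .\label{eq:gain}
\end{gather}
Claim (i) follows from \eqref{eq:hid} by expanding the squares. Claim (ii) follows from \eqref{eq:merge}, \eqref{eq:gain} and $\norm{z^\circ-z}=\theta\Delta$.

Claim (iii) is clear if $\theta=0$ or $\Delta\le2\nu$. Otherwise $h<h'+\Delta^2/2$, so $h^\circ\le h'+\Delta^2/2$ and
\[h-b\le h^\circ-b\le\nu^2+\Delta^2/2\le\Delta^2 .\]
By \eqref{eq:gain},
$\sqrt{h^\circ-b}-\sqrt{h-b}\ge(h^\circ-h)/(2\Delta)\ge\theta\Delta/4$. \qed

\section{Proof of Theorem~\ref{thm:dec}}\label{ap:dec}

The functions $f_i$ and $f_i^*$ are closed, convex and proper. Hence the pairs $(z,x_i)$ in which $x_i$ is a witness for $z$ form a closed convex set. Its image $\cC_i$ is convex. It is also closed, because either tag condition keeps the witnesses bounded when $z$ is bounded.

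Define the bilinear forms $\phi_i(a,d)=d_i^T\hat a_i-\hat d_i^Ta_i$. They satisfy
\begin{equation}\label{eq:phi}
\textstyle\sum_i\phi_i(a,d)=0,\qquad|\phi_i(a,d)|\le2\sqrt N\norm a\norm d .
\end{equation}
When $A_ix_i=a_i$, the number $\phi_i(a,d)$ is the inner product of $(-A_i^T\hat d_i,d_i)$ and $(x_i,\hat a_i)$.

Put $a_i^*=A_ix_i^*$ and $d_i^*=g_i'+\lambda/N$. By \eqref{eq:kkt},
\[-A_i^T\hat d_i^*\in g_i+A_i^T\lambda/N+N_{\cX_i}(x_i^*).\]
Together with complementarity, this gives
\begin{equation}\label{eq:sub}
(-A_i^T\hat d_i^*,d_i^*)\in\partial f_i(x_i^*,\hat a_i^*).
\end{equation}
Put $t_i^*=\phi_i(a^*,d^*)$, so that $\bar t^*=0$, and take $\xi_i^*=\norm{x_i^*}_\infty$ or $\xi_i^*=x_i^*$. By \eqref{eq:sub}, the Fenchel--Young inequality holds with equality at these points, and hence $z^*=[a^*;d^*;t^*;\xi^*]\in\cC$.

Now let $z\in\cC_i$ have the witness $x_i$. Then
\begin{align*}
\phi_i(a-a^*,d^*)&\le f_i(x_i,\hat a_i)-f_i(x_i^*,\hat a_i^*)\\
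&\le t_i-\bar t-\phi_i(a^*,d).
\end{align*}
The first inequality follows from \eqref{eq:sub}. The second follows from \eqref{eq:local} and $f_i^*(-A_i^T\hat d_i,d_i)\ge\phi_i(a^*,d)-f_i(x_i^*,\hat a_i^*)$. By \eqref{eq:phi}, both bounds are $(L/N)$-Lipschitz functions of $z$, and both sum to zero over $i$ when evaluated at one common $z$. Evaluating the $i$th bounds at $z_i$ and comparing with their values at $z_1$ yields
\[\Big|\sum_iJ_i(x_i,\sigma_i)-J^*\Big|\le L\max_i\norm{z_i-z_1}.\]
Finally, $A_jx_j$ is the block $a_j$ of $z_j$, so $\norm{\sigma_i-s_i(x_{-i})}\le\sum_{j\ne i}\norm{z_i-z_j}$. This proves \eqref{eq:err}. If $\err=0$, then $x$ is feasible and has cost $J^*$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Every agent has an incoming persistent link and so updates infinitely often. We restart the numbering of events at a time when every agent has updated since the last overwriting, and we add the finitely many earlier states to $\cF$. This does not change $\cG$. We regard each member $j$ of $\cF$ as an extra agent that never updates and has the whole space as its set $\cC_j$. Let $M=N+|\cF|$. Now $z_j^{(k)}\in\cC_j$ for all $M$ agents and all $k$.

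Heights never decrease. By Lemma~\ref{lem:merge}(ii) and the inequality $(\sqrt{2u}+\sqrt v)^2\le3(u+v)$,
\begin{equation}\label{eq:step}
\norm{z_i^{(k+1)}-z_i^{(k)}}^2\le3\big(h_i^{(k+1)}-h_i^{(k)}\big).
\end{equation}
In particular, a state changes only if its height increases.

\emph{Step 1: Boundedness.}
For $p\in\cC_i$ we have
\[\norm{P_{\cC_i}z^\circ-p}^2+\norm{P_{\cC_i}z^\circ-z^\circ}^2\le\norm{z^\circ-p}^2 .\]
By Lemma~\ref{lem:merge}(i), the state $(z^+,h^+)$ produced from $(z,h)$ and a message $(z',h')$ therefore satisfies, for all $p\in\cC$,
\begin{multline}\label{eq:max}
\norm{z^+-p}^2+h^+\\
\le\max\{\norm{z-p}^2+h,\ \norm{z'-p}^2+h'\}.
\end{multline}
Let $\underline h$ be the least initial height of the $M$ agents, and put
\[V(z,h)=\big(\norm{z-z^*}^2+(h-\underline h)_+\big)^{1/2}.\]
The error in message $k$ increases $V$ by at most $2\nu_k$. By \eqref{eq:max} and induction, every state satisfies
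\[V\le\varrho:=\max_jV(z_j^{(0)},h_j^{(0)})+2\sum_k\nu_k .\]
Thus all vectors $z_j^{(k)}$ lie in the closed ball $\cB$ of radius $\varrho$ about $z^*$, and each height has a limit $h_i^\infty\le\underline h+\varrho^2$.

If $(j,i)$ is persistent, then $h_i^\infty\ge h_j^{(\tau_k)}-\nu_k^2$ along a sequence of events with $\tau_k\to\infty$. Hence $h_i^\infty\ge h_j^\infty$. By strong connectivity, the limits for $i\in\cN$ have a common value $h^\infty$.

\emph{Step 2: States in a narrow band of heights.}
Inequality \eqref{eq:step} alone would allow an agent to travel far in many small steps. We now exclude this. For a nonempty set $S$ of agents, put $\cC_S=\bigcap_{j\in S}\cC_j$. Let $\omega(\gamma)$ be the supremum of $\dist(z,\cC_S)$ over all $S$ and all $z\in\cB$ with $\max_{j\in S}\dist(z,\cC_j)\le\gamma$. The function $\omega$ is finite and nondecreasing. Since $\cB$ is compact and the sets are closed, $\omega(\gamma)\to0$ as $\gamma\to0$. For $\delta\ge0$, define
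\begin{equation}\label{eq:psi}
\begin{gathered}
\epsilon_0=0,\quad
\epsilon_{s+1}=3\epsilon_s+26\delta+\omega(2\epsilon_s+26\delta),\\
\Psi(\delta)=\epsilon_{M-1}+9\delta .
\end{gathered}
\end{equation}
Then $\Psi$ is nondecreasing, and $\Psi(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{lem:band}
Fix $b\in\R$, $\delta\ge0$ and $K\le\infty$. Call a state, or the agent holding it, \emph{high} if its height is at least $b$. Let $\cK$ be the set of events $k<K$ at which an agent that is already high changes its state. Suppose that $\sum_{k\in\cK}\nu_k\le\delta$ and that $h_i^{(k)}\le b+\delta^2$ for all $i\in\cN$ and $k\le K$. Then every agent $j$ that is high at some time up to $K$ can be assigned a point $p_j\in\cC_j$ such that:
\begin{enumerate}
\item[(a)] $\norm{z_i^{(k)}-p_i}\le\Psi(\delta)$ whenever $i\in\cN$ is high at time $k\le K$;
\item[(b)] $p_i=p_j$ if, at an event $k<K$ with $\nu_k\le\delta$, a high agent $i$ processes a message whose original is a high state of $j$.
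\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_j$ be the vector in the first high state of $j$. We first choose points $p_j\in\cC_j\cap\cB$ and a number $\epsilon\le\epsilon_{M-1}$ such that
\begin{equation}\label{eq:sep}
\norm{e_j-p_j}\le\epsilon,\qquad
p_i\ne p_j\Rightarrow\norm{p_i-p_j}>2\epsilon+26\delta .
\end{equation}
Start with $p_j=e_j$ and $\epsilon=\epsilon_0$. Suppose that $\epsilon=\epsilon_s$ and that two distinct assigned points $p,p'$ are within $\gamma=2\epsilon_s+26\delta$ of each other. Let $S$ be the set of agents assigned to $p$ or $p'$, and reassign all of them to $P_{\cC_S}(p)$. This point is within $\omega(\gamma)$ of $p$, and it lies in $\cB$ because $z^*\in\cC_S$. The first part of \eqref{eq:sep} now holds with $\epsilon_s+\gamma+\omega(\gamma)=\epsilon_{s+1}$. The number of distinct assigned points has decreased, so \eqref{eq:sep} is reached in at most $M-1$ steps.

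Let $E_k=\sum_{k'\in\cK,\,k'<k}\nu_{k'}$, so that $E_k\le\delta$. We prove by induction on $k\le K$ that every high state satisfies
\begin{equation}\label{eq:trap}
\norm{z_j^{(k)}-p_j}\le\epsilon+4\sqrt{h_j^{(k)}-b}+5E_k .
\end{equation}
This implies (a). The inequality holds for the first high state of each agent, and it is preserved while a state is unchanged. Assume that it holds up to time $k<K$ and that $i=i_k$ is high, with state $(z,h)$. Let $(z',h')$ be the message and $(z^\circ,h^\circ)$ the merge. Put $u=\sqrt{h^\circ-b}$, so that $u\le\delta$.

Suppose first that the original is a high state of an agent $j$ and that $\nu_k\le\delta$. The latter is automatic if $k\in\cK$. The height of the original is at most $h'+\nu_k^2\le h^\circ+\nu_k^2$. By the induction hypothesis,
\begin{align*}
\norm{z-p_i}&\le\epsilon+4u+5E_k\le\epsilon+9\delta,\\
\norm{z'-p_j}&\le\epsilon+4u+5E_k+5\nu_k\le\epsilon+14\delta .
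\end{align*}
Since $\min\{h,h'\}\ge b-\delta^2$, Lemma~\ref{lem:merge}(ii) gives $\norm{z-z'}\le3\delta$. Thus $\norm{p_i-p_j}\le2\epsilon+26\delta$, and \eqref{eq:sep} forces $p_i=p_j$. This is (b) for event $k$. If $k\in\cK$, convexity of the norm now gives
\begin{equation}\label{eq:mid}
\norm{z^\circ-p_i}\le\epsilon+4u+5E_{k+1}.
\end{equation}

Suppose next that $k\in\cK$ and that the original is not high. Then $h'\le b+\nu_k^2$. Adding the bound of Lemma~\ref{lem:merge}(iii) to \eqref{eq:trap} for $(z,h)$ gives \eqref{eq:mid} again.

In both cases, the projection onto $\cC_i$ does not increase the distance to $p_i\in\cC_i$, and $h_i^{(k+1)}\ge h^\circ$. Hence \eqref{eq:trap} holds at time $k+1$.
\end{proof}

\emph{Step 3: Convergence.}
Fix $\delta>0$ and take $K=\infty$. An agent that changes its state has height less than $h^\infty$ beforehand. Thus each fixed event lies outside $\cK$ once $b<h^\infty$ is close enough to $h^\infty$. Since $\sum_k\nu_k<\infty$, we can choose $b\in[h^\infty-\delta^2,h^\infty)$ with $\sum_{k\in\cK}\nu_k\le\delta$. Lemma~\ref{lem:band} then applies, and every $i\in\cN$ is eventually high.

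On each persistent link $(j,i)$ there is an event as in (b), so $p_i=p_j$. By connectivity, the points $p_i$, $i\in\cN$, all equal one point of $\cC$. By (a), all vectors $z_i^{(k)}$ eventually remain within $\Psi(\delta)$ of that point. As $\delta$ is arbitrary, these sequences are Cauchy and have a common limit $z^\infty$ in the closed set $\cC$.

By \eqref{eq:err}, $\err^{(k)}\to0$. The tags bound the witnesses, and the witness relation is closed. Hence every cluster point of $x^{(k)}$ consists of witnesses for $z^\infty$ and is a minimizer by Theorem~\ref{thm:dec}. This gives convergence if the minimizer is unique. With full tags, $x_i^{(k)}$ is a block of $z_i^{(k)}$ and therefore converges. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{ap:rate}

The existence of epochs implies that $\cG$ is strongly connected. Appendix~\ref{ap:main} applies with no restart, with $M=N$, and with the $\varrho$ of the statement. Put
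\[H_r=\max_ih_i^{(k_r)},\qquad\eta_r=H_{r+2N}-H_r .\]
Note that $h^\infty-H_0\le\varrho^2$.

Fix $r$. For $r'\ge r$, let $S$ be the set of agents with height at least $H_r$ at time $k_{r'}$. If $S\ne\cN$, then some link leaving $S$ is used in epoch $r'+1$, with an original from time $k_{r'}$ or later. Thus $S$ has grown by time $k_{r'+2}$. It follows that all heights are at least $H_r$ from time $k_{r+2N-2}$ on. In epoch $r+2N-1$, every merge therefore involves two states with heights in $[H_r,H_{r+2N}]$.

Apply Lemma~\ref{lem:band} with $b=H_r$, $K=k_{r+2N}$ and $\delta=\sqrt{\eta_r}$. The links of epoch $r+2N-1$ connect all agents. Hence there is one point $p\in\cC$ within $\Psi(\delta)$ of all vectors held at times in $[k_{r+2N-2},k_{r+2N}]$. Later events use only states from time $k_{r+2N-1}$ on. By \eqref{eq:max} and induction, every later state $(z,h)$ satisfies
\[\norm{z-p}^2+h-H_r\le\Psi(\delta)^2+\delta^2\le2\Psi(\delta)^2 .\]
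So does the limit $(z^\infty,h^\infty)$. Since $h\ge H_r$, we obtain
\begin{equation}\label{eq:two}
D_{r+2N}\le3\Psi(\sqrt{\eta_r}),\qquad
h^\infty-H_r\le2\Psi(\sqrt{\eta_r})^2 .
\end{equation}

(i) For any $s\ge1$, the numbers $\eta_0,\eta_{2N},\dots,\eta_{2N(s-1)}$ sum to at most $\varrho^2$, so one of them is at most $\varrho^2/s$. The claim follows from \eqref{eq:two}, because $D_r$ is nonincreasing.

(ii) For semialgebraic data, the sets $\cC_i$ are semialgebraic by the Tarski--Seidenberg theorem. The {\L}ojasiewicz inequality \cite[Sec.~2.6]{bcr} states that if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F$ vanishes wherever $G$ does, then $|F|\le\kappa|G|^\alpha$ for some $\kappa,\alpha>0$. Applied on $\cB$ to $\dist(\cdot,\cC_S)$ and $\max_{j\in S}\dist(\cdot,\cC_j)$, it bounds $\omega$ near zero by a multiple of a positive power. By \eqref{eq:psi}, the same holds for $\Psi$. The polynomial rate follows from (i) and $D_r\le2\varrho$.

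For polyhedral data, the sets $\cC_i$ are polyhedra \cite[Sec.~19]{rockafellar}. Hoffman's bound \cite{hoffman} gives a $\kappa$ such that $\dist(z,\cC_S)\le\kappa\max_{j\in S}\dist(z,\cC_j)$ for all $z$ and $S$. Hence $\Psi(\delta)\le\kappa'\delta$ for some $\kappa'\ge1$. The second part of \eqref{eq:two} yields
\[h^\infty-H_{r+2N}\le\Big(1-\frac1{2\kappa'^2}\Big)(h^\infty-H_r).\]
Since $\eta_r\le h^\infty-H_r$, the first part gives the linear rate.

(iii) By \eqref{eq:step} and the Cauchy--Schwarz inequality, the path of each $z_i$ over epochs $r+2N-2$ and $r+2N-1$ has length at most $\sqrt{6Q\eta_r}$. By Lemma~\ref{lem:merge}(ii), each link used in the latter epoch joins points of two such paths that are at most $2\sqrt{\eta_r}$ apart. Throughout that epoch, therefore,
\[\max_{i,j}\norm{z_i-z_j}\le N\sqrt{6Q\eta_r}+2N\sqrt{\eta_r}\le5N\sqrt{Q\eta_r}.\]
By \eqref{eq:err}, an error above $\varepsilon$ in that epoch requires $\eta_r>\varepsilon^2/(25N^2QL^2)$. The claim follows from $\sum_{r\ge0}\eta_r\le2N\varrho^2$. \qed

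\section{Proof of Theorem~\ref{thm:low}}\label{ap:low}

The resource constraint of a test problem is inactive, and the unique minimizer is
\begin{equation}\label{eq:test}
x_i^*=\vartheta_i-\frac1{N+1}\sum_j\vartheta_j .
\end{equation}

(i) Some nonempty proper subset of $\cN$ has no incoming link. Under a schedule that uses only links of the given digraph, its members learn nothing about the other parameters. By \eqref{eq:test}, their optimal decisions depend on those parameters.

(ii) Let $\mathcal R$ be the set of pairs $(\vartheta,\chi)$ with $U_{ji}(\chi_i,\mu_{ji}(\chi_j))=\chi_i$ for all links $(j,i)$. This set is semialgebraic. Every $\vartheta$ occurs in it: if all links are used cyclically, the states converge, and their limit satisfies these equations by continuity. A run that starts in $\mathcal R$ is constant, so the outputs at any point of $\mathcal R$ are given by \eqref{eq:test}.

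Suppose that $(\vartheta,\chi),(\vartheta',\chi')\in\mathcal R$ produce the same pair of messages $(\mu_{12},\mu_{21})$. Take any $S\subset\cN$ with $1\in S$ and $2\notin S$. Give the agents in $S$ their unprimed parameters and states, and give the others their primed ones. Use cyclically all links inside $S$, all links inside $\cN\setminus S$, and the links $(1,2)$ and $(2,1)$. This digraph is strongly connected, and no state ever changes. The outputs must therefore be optimal for the mixed parameters as well. Applying \eqref{eq:test} to agents $1$ and $2$ gives
\[\sum_{j\notin S}\vartheta_j=\sum_{j\notin S}\vartheta_j',\qquad
\sum_{j\in S}\vartheta_j=\sum_{j\in S}\vartheta_j' .\]
The choices $S=\{1\}$, $S=\{1,j\}$ for $j\ge3$, and $S=\cN\setminus\{2\}$ show that $\vartheta=\vartheta'$.

On $\mathcal R$, the parameter $\vartheta$ is thus a function of $(\mu_{12},\mu_{21})\in\R^{2m}$. The graph of this function is a semialgebraic image of $\mathcal R$, and its range is $(-1,1)^{Nl}$. A semialgebraic map cannot increase dimension \cite[Sec.~2.8]{bcr}, so $2m\ge Nl$. \qed

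\section{Proof of Proposition~\ref{prop:sparse}}\label{ap:sparse}

In the space of all stored variables, each node step and each edge step is the projection onto a closed convex set. At a common point of these sets, $\alpha_i$ and $\pi_i$ do not depend on $i$, and the two copies of each edge vector agree. The columns of $B$ sum to zero, so $\sum_ja_j=\alpha_i$, $\sum_jd_j=\pi_i$ and $\sum_jt_j=0$. Thus \eqref{eq:local} holds for every $i$, and $x$ is a minimizer by Theorem~\ref{thm:dec}.

A common point exists. Take $x=x^*$, $\alpha_i=\sum_ja_j^*$ and $\pi_i=\sum_jd_j^*$. The range of $B$ consists of all vectors with zero sum, so the edge vectors can be chosen to give $[a_i;d_i;t_i]=[a_i^*;d_i^*;t_i^*]$.

In a Euclidean space, successive projections onto finitely many closed convex sets with a common point converge to a common point, provided that each set is used infinitely often \cite{elsner}. This proves the claim. \qed

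\begin{thebibliography}{99}

\bibitem{li} X.~Li, L.~Xie, and Y.~Hong, ``Distributed aggregative optimization over multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, 2022.

\bibitem{du} K.~Du and M.~Meng, ``Linear convergence of distributed aggregative optimization with coupled inequality constraints,'' arXiv:2306.06700, 2023.

\bibitem{huang} Y.~Huang and J.~Hu, ``A primal decomposition approach to globally coupled aggregative optimization over networks,'' in \emph{Proc. IEEE CDC}, 2021, arXiv:2109.12297.

\bibitem{yarmoshik} D.~Yarmoshik, N.~T. Nguyen, A.~Rogozin, and A.~Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479, 2026.

\bibitem{nedic} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, 2015.

\bibitem{falsone} A.~Falsone, K.~Margellos, S.~Garatti, and M.~Prandini, ``Dual decomposition for multi-agent distributed optimization with coupling constraints,'' \emph{Automatica}, 2017.

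\bibitem{kim} Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints over time-varying digraph,'' arXiv:2604.10422, 2026.

\bibitem{camisa} A.~Camisa, F.~Farina, I.~Notarnicola, and G.~Notarstefano, ``Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs,'' \emph{Automatica}, 2021.

\bibitem{bastianello} N.~Bastianello, R.~Carli, L.~Schenato, and M.~Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' \emph{IEEE Trans. Autom. Control}, 2021.

\bibitem{tian} Y.~Tian, Y.~Sun, and G.~Scutari, ``Achieving linear convergence in distributed asynchronous multiagent optimization,'' \emph{IEEE Trans. Autom. Control}, 2020.

\bibitem{combettes} P.~L. Combettes and J.~Eckstein, ``Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions,'' \emph{Math. Program.}, 2018.

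\bibitem{hannah} R.~Hannah and W.~Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' \emph{J. Sci. Comput.}, 2018.

\bibitem{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{hendrickson} K.~R. Hendrickson and M.~T. Hale, ``Totally asynchronous primal-dual convex optimization in blocks,'' \emph{IEEE Trans. Control Netw. Syst.}, 2023.

\bibitem{wu} X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Delay-agnostic asynchronous distributed optimization,'' in \emph{Proc. IEEE CDC}, 2023.

\bibitem{burger} M.~B\"urger, G.~Notarstefano, and F.~Allg\"ower, ``A polyhedral approximation framework for convex and robust distributed optimization,'' \emph{IEEE Trans. Autom. Control}, 2014.

\bibitem{awerbuch} B.~Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, 1985.

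\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{nop} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, 2010.

\bibitem{fullmer} D.~Fullmer and A.~S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' \emph{IEEE Trans. Autom. Control}, 2018.

\bibitem{moreau} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, 2005.

\bibitem{blondel} V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in \emph{Proc. IEEE CDC}, 2005.

\bibitem{drusvyatskiy} D.~Drusvyatskiy, M.~Fazel, and S.~Roy, ``An optimal first order method based on optimal quadratic averaging,'' \emph{SIAM J. Optim.}, 2018.

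\bibitem{mount} K.~Mount and S.~Reiter, ``The informational size of message spaces,'' \emph{J. Econ. Theory}, 1974.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, 1952.

\bibitem{elsner} L.~Elsner, I.~Koltracht, and M.~Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numer. Math.}, 1992.

\end{thebibliography}
\end{document}
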